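\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}

\newcommand{\spn}{\mathrm{span}}
\newcommand{\cne}{\mathrm{cone}}
\newcommand{\ri}{\mathrm{ri}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\bar{U}}
\newcommand{\ba}{\bar{\alpha}}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Bounds for $\alpha$-Optimal Partitioning of a Measurable Space without Lyapunov's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bounds of Dall'Aglio and Di Luca for the $\alpha$-optimal partition value of $n$ nonatomic finite measures. A variance estimate replaces Lyapunov's convexity theorem, and the linear algebra reduces to one use of Cramer's rule. With fewer than $n$ efficient value vectors, their cone criterion and lower bound are proved for $\alpha$ in the span of those vectors. This hypothesis is tacit in their 2013 preprint, and we show that both claims fail if it is omitted.
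\end{abstract}

\section{Introduction}

Let $\mu_1,\ldots,\mu_n$ be finite measures on a measurable space $(C,\mathcal{C})$, and put $N=\{1,\ldots,n\}$. Throughout, each $\mu_j$ is nonatomic: every set of positive measure splits into two measurable sets of positive measure. A partition is an ordered $n$-tuple of disjoint measurable sets with union $C$, and $\mathscr{P}$ is the set of partitions. Their value vectors form the partition range
\[
\mathcal{R}=\{(\mu_1(A_1),\ldots,\mu_n(A_n)):(A_1,\ldots,A_n)\in\mathscr{P}\}.
\]
We write $\Delta_{n-1}$ for the set of vectors in $\R^n_+$ with coordinate sum $1$, and fix $\alpha\in\Delta_{n-1}$ with all coordinates positive.

\begin{defin}
The $\alpha$-optimal value is
\[
v^\alpha=\sup_{x\in\mathcal{R}}\varphi(x),
\qquad\text{where}\quad
\varphi(x)=\min_{j\in N}\frac{x_j}{\alpha_j}\quad(x\in\R^n).
\]
\end{defin}

In fair division, $C$ is a cake, $\mu_j$ describes the tastes of agent $j$, and $\alpha_j$ is her entitlement. The value $v^\alpha$ measures how large a multiple of the entitlements can be granted to all agents at once. It is estimated by means of partitions that maximize a weighted sum of values, which are easier to find.

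\begin{defin}
A point $u\in\mathcal{R}$ is an efficient value vector (EVV) for $\beta\in\Delta_{n-1}$ if $\beta\cdot x\le\beta\cdot u$ for every $x\in\mathcal{R}$.
\end{defin}

For probability measures that are not all equal, the inequality $v^\alpha>1$ goes back to Dubins and Spanier \cite{ds61}. Quantitative estimates came from Elton, Hill and Kertz \cite{ehk86} and from Legut \cite{l88}, who used the EVV for equal weights. Dall'Aglio and Di Luca allowed first one arbitrary EVV \cite{dd11} and then several \cite[Theorem 1]{dd13}.

The proof in \cite{dd13}, the only one we know for several EVVs, rests on the convexity of $\mathcal{R}$. That fact comes from Lyapunov's theorem \cite{l40}, as extended to partitions by Dvoretzky, Wald and Wolfowitz \cite{dww51}. The proof then intersects a ray with a simplex by expanding bordered determinants, and uses a separate hyperplane argument for the converse of its cone criterion.

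Our purpose is to remove these ingredients. Computing the coordinates of $\alpha$ with respect to the EVVs gives both directions of the criterion, and the formula for the lower bound, at once. Moreover, $v^\alpha$ is a supremum, so a convex combination of EVVs only has to be approximated by points of $\mathcal{R}$. For this it is enough to cut the cake into small cells and divide each cell according to a randomly chosen partition.

The approximation technique is classical. Proposition \ref{mix} below is a weak form of the theorem in \cite{dww51}. Its variance computation is the one Cassels \cite{c75} used for the Shapley--Folkman--Starr theorem. Random selection was applied to ranges of vector measures by Kadets \cite{k91}, and is known in optimization as randomized rounding \cite{rt87}. A related construction in \cite{pcc} combines two divisions of a cake so that each agent gets at least the average of her two values. None of these results is assumed below.

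\section{The main result}

The following proposition takes the place of the convexity of $\mathcal{R}$. We write $M=\{1,\ldots,m\}$.

\begin{prop}\label{mix}
If $x=\sum_{i\in M}t_iu^i$ with $u^1,\ldots,u^m\in\mathcal{R}$ and $t\in\Delta_{m-1}$, then $\varphi(x)\le v^\alpha$.
\end{prop}

\begin{proof}
Let $(A^i_1,\ldots,A^i_n)$ be a partition with value vector $u^i$. Given $\varepsilon>0$, split $C$ into measurable cells $E_1,\ldots,E_p$ with $\mu_j(E_k)\le\varepsilon$ for all $j,k$ (Lemma \ref{cells} in the Appendix). Draw independent indices $I_1,\ldots,I_p$, each equal to $i$ with probability $t_i$, and give agent $j$ the set $\bigcup_k(E_k\cap A^{I_k}_j)$. Every outcome is a partition, and its value vector $X\in\mathcal{R}$ has coordinates
\[
X_j=\sum_{k=1}^p\mu_j\bigl(E_k\cap A_j^{I_k}\bigr).
\]
Thus $\mathbb{E}X_j=\sum_i t_i\mu_j(A^i_j)=x_j$. The summands of $X_j$ are independent and the $k$-th lies in $[0,\mu_j(E_k)]$, so
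\[
\mathbb{E}\|X-x\|^2=\sum_{j\in N}\mathrm{Var}(X_j)
\le\sum_{j\in N}\sum_{k=1}^p\mu_j(E_k)^2
\le\varepsilon\sum_{j\in N}\mu_j(C).
\]
Some outcome has $\|X-x\|^2$ no larger than its mean. As $\varepsilon$ is arbitrary, $x$ lies in the closure of $\mathcal{R}$, and the continuity of $\varphi$ gives $\varphi(x)\le v^\alpha$.
\end{proof}

We now state Theorem 1 of \cite{dd13}, with condition \eqref{span} made explicit. Here $\cne$ denotes the set of nonnegative linear combinations, and $\ri$ the relative interior.

\begin{teo}\label{main}
For $i\in M$, let $u^i=(u_{i1},\ldots,u_{in})$ be an EVV for $\beta^i=(\beta_{i1},\ldots,\beta_{in})\in\Delta_{n-1}$. Suppose these $m\le n$ vectors are linearly independent. Let $U$ be the matrix with columns $u^1,\ldots,u^m$, and let $\bU$ be a nonsingular matrix formed by $m$ rows of $U$. Let $\ba$ consist of the corresponding coordinates of $\alpha$, and let $\bU_{\alpha i}$ be $\bU$ with $\ba$ in place of column $i$.
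\begin{enumerate}[(i)]
\item We have $\alpha\in\cne(u^1,\ldots,u^m)$ if and only if
\begin{equation}\label{span}
\alpha\in\spn(u^1,\ldots,u^m),
\end{equation}
which is automatic when $m=n$, and
\begin{equation}\label{signs}
\det(\bU)\det(\bU_{\alpha i})\ge0\qquad\text{for all }i\in M.
\end{equation}
Likewise, $\alpha\in\ri(\cne(u^1,\ldots,u^m))$ if and only if \eqref{span} holds and all the inequalities \eqref{signs} hold strictly.
\item In every case,
\begin{equation}\label{upper}
v^\alpha\le\min_{i\in M}\frac{\sum_{j\in N}\beta_{ij}u_{ij}}{\sum_{j\in N}\beta_{ij}\alpha_j}.
\end{equation}
If \eqref{span} and \eqref{signs} hold, then also
\begin{equation}\label{lower}
v^\alpha\ge\frac{1}{\sum_{i\in M}\sum_{j\in M}\ba_j[\bU^{-1}]_{ij}}.
\end{equation}
\end{enumerate}
\end{teo}

\begin{proof}
Put $\lambda=\bU^{-1}\ba$ and $s=\sum_{i\in M}\lambda_i$, so that $s$ is the denominator in \eqref{lower}. Cramer's rule gives
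\begin{equation}\label{cramer}
\det(\bU)\det(\bU_{\alpha i})=\det(\bU)^2\lambda_i.
\end{equation}
If $Uy=\alpha$, then $\bU y=\ba$, so $y=\lambda$. Hence \eqref{span} is equivalent to $U\lambda=\alpha$.

For $(i)$, note that $y\mapsto Uy$ is a linear isomorphism of $\R^m$ onto the span. It carries $\R^m_+$ onto the cone, and therefore the interior of $\R^m_+$ onto the relative interior of the cone. So $\alpha$ lies in the cone (respectively, its relative interior) exactly when $U\lambda=\alpha$ and all $\lambda_i$ are nonnegative (respectively, positive). By \eqref{cramer}, this is $(i)$.

For $(ii)$, every $x\in\mathcal{R}$ satisfies $\varphi(x)\alpha\le x$ coordinatewise, so
\[
\varphi(x)\,(\beta^i\cdot\alpha)\le\beta^i\cdot x\le\beta^i\cdot u^i\qquad(i\in M).
\]
Dividing by $\beta^i\cdot\alpha>0$ and taking the supremum over $x$ proves \eqref{upper}.

Under \eqref{span} and \eqref{signs} we have $\lambda\ge0$ and $U\lambda=\alpha\ne0$, so $s>0$. Then $\alpha/s=\sum_i(\lambda_i/s)u^i$ is a convex combination of the $u^i$, and Proposition \ref{mix} yields $v^\alpha\ge\varphi(\alpha/s)=1/s$.
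\end{proof}

\begin{rem}\label{any}
The last paragraph uses neither efficiency nor linear independence. Whenever $\alpha$ is a nonnegative combination of points of $\mathcal{R}$, the reciprocal of the sum of the coefficients is a lower bound for $v^\alpha$.
\end{rem}

The known bounds from a single EVV follow without inverting a matrix.

\begin{cor}[{cf.\ \cite[Propositions 3.3 and 3.4]{dd11}}]\label{one}
Suppose $\mu_i(C)>0$ for all $i\in N$. Let $u$ be an EVV for $\beta$, and let $j$ maximize $u_j/\alpha_j$. Then
\[
\frac{u_j}{\alpha_j+\sum_{i\ne j}(\alpha_iu_j-\alpha_ju_i)/\mu_i(C)}
\le v^\alpha\le\frac{\beta\cdot u}{\beta\cdot\alpha}.
\]
\end{cor}

\begin{proof}
Let $e^i\in\mathcal{R}$ be the value vector obtained by giving all of $C$ to agent $i$. Since $\beta\cdot u\ge\max_i\beta\cdot e^i>0$, we have $u\neq0$, and so $u_j>0$. By the choice of $j$, the coefficients in
\[
\alpha=\frac{\alpha_j}{u_j}\,u+\sum_{i\ne j}\frac{\alpha_iu_j-\alpha_ju_i}{u_j\,\mu_i(C)}\,e^i
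\]
are nonnegative. Remark \ref{any} gives the lower bound, and the upper bound is \eqref{upper} with $m=1$.
\end{proof}

For probability measures and $\beta=(1/n,\ldots,1/n)$, Corollary \ref{one} becomes Legut's inequality \cite{l88}:
\[
\frac{u_j}{u_j-\alpha_j(K-1)}\le v^\alpha\le K,
\qquad K=\sum_{i\in N}u_i.
\]

\section{Dropping the span condition}

Condition \eqref{span} is absent from the statement in \cite{dd13}. The proof there uses it when it discards the $n-m$ equations outside $\bU$. Theorem \ref{main} gives the printed statement unchanged for $m=n$. For every $m$, it also gives the upper bound and both ``only if'' assertions unchanged. The remaining assertions, namely the two ``if'' assertions and the lower bound for $m<n$, are false if \eqref{span} is simply omitted.

\begin{example}
Let $\mu_1=\mu_2$ be Lebesgue measure on $[0,1]$ and $\alpha=(1/2,1/2)$. Then $\mathcal{R}=\Delta_1$ and $v^\alpha=1$. Take $m=1$ and $\beta^1=(2/3,1/3)$, whose only EVV is $u^1=(1,0)$. The only nonsingular submatrix is $\bU=(1)$, and
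\[
\det(\bU)\det(\bU_{\alpha1})=1/2>0.
\]
However, $\alpha\notin\cne(u^1)$, and \eqref{lower} would read $1\ge2$.
\end{example}

The sign conditions alone do give a lower bound, with a factor that accounts for the discarded rows.

\begin{prop}
In the setting of Theorem \ref{main}, assume \eqref{signs} but not necessarily \eqref{span}, and put $\lambda=\bU^{-1}\ba$. Then
\[
v^\alpha\ge\frac{\varphi(U\lambda)}{\sum_{i\in M}\sum_{j\in M}\ba_j[\bU^{-1}]_{ij}}.
\]
In particular, \eqref{lower} holds if in addition $U\lambda\ge\alpha$ coordinatewise.
\end{prop}

\begin{proof}
We have $\lambda\ge0$ by \eqref{cramer}, and $\lambda\ne0$ because $\bU\lambda=\ba\ne0$. Hence $s=\sum_i\lambda_i>0$, and Proposition \ref{mix} gives $v^\alpha\ge\varphi(U\lambda/s)=\varphi(U\lambda)/s$. If $U\lambda\ge\alpha$, then $\varphi(U\lambda)\ge1$.
\end{proof}

\section*{Appendix}

The cells in Proposition \ref{mix} come from a standard fact, usually credited to Saks (see \cite[Lemma IV.9.7]{ds58}). We include its proof, which is the only place where nonatomicity is used.

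\begin{lem}\label{cells}
For every $\varepsilon>0$, the set $C$ is a finite disjoint union of measurable sets $E_k$ with $\mu_j(E_k)\le\varepsilon$ for all $j$ and $k$.
\end{lem}

\begin{proof}
By passing to a common refinement, it suffices to treat one measure $\mu_j$. Any set of positive measure contains a set with measure in $(0,\varepsilon]$: split it into two parts of positive measure, keep the lighter one, and repeat. By Zorn's lemma, choose a maximal family of disjoint measurable sets with measures in $(0,\varepsilon]$. It is countable because $\mu_j$ is finite, and by maximality it covers $C$ up to a null set. So finitely many of its members leave a remainder of measure at most $\varepsilon$. Take these members and the remainder.
\end{proof}

\end{document}
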